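# A Short Convergence Proof for a Noninterior Continuation Method for Equalities and Inequalities

Claude

*Autonomous unpublished manuscript*

Zhu and Hao proposed a noninterior continuation method for a system of equalities and inequalities defined by a continuously differentiable map $f:\mathbb R^n\to\mathbb R^n$. Their main theorem states that, if $f'(x)+\mu I_n$ is invertible for all $x$ and all $\mu>0$, then every accumulation point of the iterates gives a solution. We prove this theorem by a short, self-contained argument with no additional hypothesis. One integral identity yields both the termination of the line search and the convergence of the method, without case distinctions or limits of rejected steps.

## 1. Introduction

The problem studied in this paper is to find $x\in\mathbb R^n$ such that

$$f_I(x)\le 0,\qquad f_E(x)=0, \tag{1}$$

where $I=\{1,\dots,m\}$, $E=\{m+1,\dots,n\}$, and $f=(f_1,\dots,f_n)^T:\mathbb R^n\to\mathbb R^n$ is continuously differentiable.

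Noninterior continuation methods apply damped Newton steps to a smoothed equation while decreasing the smoothing parameter $\mu$. They were developed for complementarity problems; see [1–5]. Zhu and Hao [6] adapted the method of Huang [5] to (1). Their main result [6, Theorem 6] assumes that $f'(x)+\mu I_n$ is invertible for all $x$ and all $\mu>0$. It states that, if the iterates have an accumulation point, then $\mu_k\to0$ and that point gives a solution of (1). We know of no published proof other than theirs.

We give a simpler proof. Near any point with $\mu>0$, one fixed steplength passes the line search test. Each visit to that neighborhood therefore lowers $\mu$ by a fixed amount, so there are only finitely many visits. The argument also covers a case that the proof in [6] leaves open.

The underlying ideas are classical. Locally uniform bounds for backtracking Newton methods on a fixed equation appear in Eisenstat and Walker [7]. Measuring the variation of the Jacobian in residual space is the affine contravariant viewpoint of Deuflhard [8]. Excluding accumulation points by a locally uniform decrease is the principle of Polak's algorithm model [9]. Our contribution is the reduction of the theorem to one identity and one counting argument, both proved below.

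Section 2 recalls the smoothed equation. Section 3 states the algorithm and proves that it is well defined. Section 4 proves the main theorem, and Section 5 compares the proof with earlier ones.

As for notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $I_l$ is the identity matrix of order $l$. The Jacobian $f'(x)$ has $i$th row $\nabla f_i(x)^T$. We write $w=(x,s)\in\mathbb R^n\times\mathbb R^m$, $z=(w,\mu)$, and $Z=\mathbb R^{n+m}\times(0,\infty)$.

## 2. Equivalent Smoothing Reformulation of (1)

This section recalls the reformulation of [6]. For a slack vector $s\in\mathbb R^m$ and $\mu\ge0$, define $\psi_\mu(s)\in\mathbb R^m$ by

$$\psi_\mu(s)_i=(1+\mu)s_i-\sqrt{s_i^2+2\mu^2}. \tag{2}$$

Let $B$ be the $n\times m$ matrix with $Bs=(s,0)$, and put

$$\Phi_\mu(w)=\begin{pmatrix}f(x)+\mu x+Bs\\ \psi_\mu(s)\end{pmatrix},\qquad \Phi=\Phi_0. \tag{3}$$

In [6] the equality rows are listed first. Permuting the rows changes neither norms nor Newton directions, so it has no effect on the algorithm.

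The map $\Phi_\mu(w)$ is jointly continuous in $w$ and $\mu\ge0$. The equation $\Phi(w)=0$ says that $f_I(x)=-s$, $f_E(x)=0$, and $s\ge0$. Hence $x$ solves (1) if and only if $\Phi(x,s)=0$ for some $s$.

For $\mu>0$, the Jacobian with respect to $w$ is

$$\Phi_\mu'(w)=\begin{pmatrix}f'(x)+\mu I_n&B\\0&D\end{pmatrix},\qquad D=\operatorname{diag}\left(1+\mu-\frac{s_i}{\sqrt{s_i^2+2\mu^2}}\right). \tag{4}$$

It is continuous on $Z$. The diagonal entries of $D$ are positive, so $\Phi'_\mu(w)$ is invertible exactly when $f'(x)+\mu I_n$ is.

## 3. Algorithm

We now state the method and establish the one lemma that we need. Write

$$\rho(w)=\sqrt2\,(\|x\|+\|s\|+1).$$

**Algorithm 1** (Zhu and Hao [6]).

*Step 0.* Fix $\delta,\gamma,\sigma\in(0,1)$, a point $(w^0,\mu_0)\in Z$, and $\beta\ge\sqrt n$ with $\|\Phi_{\mu_0}(w^0)\|\le\beta\mu_0$. Put $k=0$.

*Step 1.* Terminate if $\mu_k=0$.

*Step 2.* Find $\Delta w^k$ from

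$$\Phi'_{\mu_k}(w^k)\Delta w^k=-\Phi_{\mu_k}(w^k). \tag{5}$$

*Step 3.* Put $w^{k+1}=w^k+\theta_k\Delta w^k$, where $\theta_k$ is the largest $\theta\in\{1,\delta,\delta^2,\dots\}$ satisfying

$$\|\Phi_{\mu_k}(w^k+\theta\Delta w^k)\|\le(1-\sigma\theta)\|\Phi_{\mu_k}(w^k)\|. \tag{6}$$

*Step 4.* Put

$$h_k=\frac{\sigma\theta_k\mu_k}{1+\rho(w^{k+1})},\qquad \bar\mu_k=\mu_k-h_k. \tag{7}$$

Put $\mu_{k+1}=\eta_k\bar\mu_k$, where $\eta_k$ is the infimum of the $\eta\in\{1,\gamma,\gamma^2,\dots\}$ satisfying

$$\|\Phi_{\eta\bar\mu_k}(w^{k+1})\|\le\beta\eta\bar\mu_k. \tag{8}$$

Increase $k$ by one and return to Step 1.

*Remark 2.* The statement in [6] has a separate branch that sets $w^{k+1}=w^k$ and $\theta_k=1$ when $\Phi_{\mu_k}(w^k)=0$. With an invertible Jacobian, Steps 2 and 3 return exactly these values, so the branch can be omitted.

Also, [6] takes a minimum in Step 4. The infimum agrees with it unless infinitely many powers of $\gamma$ satisfy (8). In that event $\eta_k=0$, and (8) holds at $\eta=0$ by continuity. Thus Step 0 and (8) show that every iterate satisfies

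$$\|\Phi_{\mu_k}(w^k)\|\le\beta\mu_k. \tag{9}$$

The standing hypothesis is that of [6]; see Example 8 for a note on the order of the rows of $f'$.

*Assumption 3.* For all $x\in\mathbb R^n$ and $\mu>0$, the matrix $f'(x)+\mu I_n$ is invertible.

By (4) and Assumption 3, the Newton direction

$$d(z)=-\Phi'_\mu(w)^{-1}\Phi_\mu(w) \tag{10}$$

is defined and continuous on $Z$.

**Lemma 4.** *Let $f$ be continuously differentiable and let Assumption 3 hold. For every $z^*\in Z$ there are a compact neighborhood $N\subset Z$ of $z^*$ and a steplength $\tau\in\{1,\delta,\delta^2,\dots\}$ such that*

$$\|\Phi_\mu(w+\tau d(z))\|\le(1-\sigma\tau)\|\Phi_\mu(w)\|\qquad\text{for all } z=(w,\mu)\in N. \tag{11}$$

*Proof.* The matrix

$$M(z,t)=I_{n+m}-\Phi'_\mu(w+t\,d(z))\,\Phi'_\mu(w)^{-1} \tag{12}$$

is continuous in $(z,t)$ and vanishes at $(z^*,0)$. Choose $N$ and $\tau$ so that $\|M\|\le1-\sigma$ on $N\times[0,\tau]$. By (10), the derivative of $t\mapsto\Phi_\mu(w+t\,d(z))$ is $-\Phi_\mu(w)+M(z,t)\Phi_\mu(w)$. Therefore

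$$\Phi_\mu(w+\tau d(z))=\left[(1-\tau)I_{n+m}+\int_0^\tau M(z,t)\,dt\right]\Phi_\mu(w). \tag{13}$$

For $z\in N$, the matrix in brackets has norm at most $(1-\tau)+\tau(1-\sigma)=1-\sigma\tau$. □

The next theorem corresponds to [6, Theorem 5]. It only guarantees that the iterates exist, and its estimates are not used in Section 4.

**Theorem 5.** *Let $f$ be continuously differentiable and let Assumption 3 hold. Then every step of Algorithm 1 can be carried out. If the algorithm terminates at iteration $k$, then $\Phi(w^k)=0$.*

*Proof.* Let $\mu_k>0$. Step 2 has the unique solution $d(w^k,\mu_k)$, and Lemma 4 at $z^*=(w^k,\mu_k)$ shows that $\theta_k$ exists. By (7), $0<\bar\mu_k<\mu_k$.

It remains to check that $\eta=1$ satisfies (8), which we do as in [6]. For $\mu>0$ we have $2\mu/\sqrt{s_i^2+2\mu^2}\le\sqrt2$. Since $\beta\ge\sqrt n$, it follows that

$$\|\partial_\mu\Phi_\mu(w)\|\le\|w\|+\sqrt{2m}\le\beta\rho(w). \tag{14}$$

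Combining (14) with (6), (9), and (7) gives

$$\|\Phi_{\bar\mu_k}(w^{k+1})\|\le(1-\sigma\theta_k)\beta\mu_k+\beta\rho(w^{k+1})h_k=\beta(\mu_k-h_k)=\beta\bar\mu_k. \tag{15}$$

The assertion about termination is (9) with $\mu_k=0$. □

## 4. Convergence of Algorithm 1

A finite run ends at a solution by Theorem 5, so we consider an infinite run. The following is the main theorem of [6].

**Theorem 6.** *Let $f$ be continuously differentiable and let Assumption 3 hold. If $z^*=(w^*,\mu^*)$, with $w^*=(x^*,s^*)$, is an accumulation point of the iterates $z^k=(w^k,\mu_k)$ of Algorithm 1, then $\mu_k\to0$ and $\Phi(w^*)=0$. In particular, $x^*$ solves (1).*

*Proof.* The positive sequence $\{\mu_k\}$ decreases, so it converges to $\mu^*\ge0$. Suppose that $\mu^*>0$, and take $N$ and $\tau$ from Lemma 4. Whenever $z^k\in N$, the steplength $\tau$ passes (6), so $\theta_k\in[\tau,1]$. Step 4 then gives

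$$\mu_k-\mu_{k+1}\ \ge\ h_k\ \ge\ c:=\min_{(z,t)\in N\times[\tau,1]}\frac{\sigma t\mu}{1+\rho(w+t\,d(z))}. \tag{16}$$

Here $c>0$, because it is the minimum of a positive continuous function on a compact set. Hence $z^k\in N$ for at most $\mu_0/c$ indices $k$, although $z^*$ is an accumulation point. This contradiction proves $\mu^*=0$. Passing to the limit in (9) along a subsequence converging to $z^*$ gives $\Phi_0(w^*)=0$. □

*Remark 7.* The proof needs invertibility only at $z^*$, since it then holds nearby. Thus, even without Assumption 3, an infinite run can have an accumulation point with $\mu^*>0$ only if $-\mu^*$ is an eigenvalue of $f'(x^*)$.

## 5. Comparison with Earlier Proofs

The analysis in [6] treats the line search twice. A first-order expansion shows that it terminates. The convergence proof then distinguishes whether $\Phi_{\mu_k}(w^k)$ vanishes infinitely often. If it does not, the proof passes to the limit in a difference quotient at the rejected steplength $\theta_k/\delta$ and obtains

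$$\|\Phi_{\mu^*}(w^*)\|\le\sigma\|\Phi_{\mu^*}(w^*)\|.$$

Completing that argument takes two more steps. One must show that $\theta_k\to0$ along the subsequence. One must also treat the case $\mu^*>0$, $\Phi_{\mu^*}(w^*)=0$, in which the last inequality is no contradiction.

In (13) the residual is an exact factor, so it is irrelevant whether it vanishes at an iterate or in the limit. This removes the case distinctions, the rejected steps, and the limit of difference quotients. The same identity also replaces the first-order expansion.

Proofs for related algorithms use further estimates or cases. For a fixed equation, Bortoloti et al. [10, Theorem 3 and Lemma 4] distinguish whether the steplengths stay away from zero, and analyze the neighborhood of a root separately. Hien and Chua [11, Propositions 2.5 and 3.4–3.6], extending [4], bound the steplength from below using a second-derivative estimate for the smoothing, a bound on the Newton directions, and Taylor remainders. They obtain a linear rate, but assume uniformly bounded inverse Jacobians along the iterates, which is not a hypothesis of Theorem 6. A linear rate is also mentioned in the introduction of [6], but no theorem there states one, and none is claimed here.

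We finish with a notational point about Assumption 3. In [6], the matrix called $f'(x)$ is written with the equality rows first. The determinant factorization used in the proof of [6, Theorem 5], however, requires $\mu$ to be added to the entries $\partial f_i/\partial x_i$, as in (4). This is how we have read the assumption. Adding $\mu I_n$ after permuting the rows would not even ensure that the algorithm is defined.

*Example 8.* Let $n=2$, $m=1$, and $f(x)=(-1,\,1-x_2)^T$. With the equality row first, the Jacobian is

$$\begin{pmatrix}0&-1\\0&0\end{pmatrix},$$

and adding $\mu I_2$ makes it invertible for every $\mu>0$. Yet for $\mu_0=1$ the component $f_2(x)+\mu_0x_2$ of $\Phi_{\mu_0}$ is identically $1$, so the corresponding row of (5) reads $0=-1$.
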